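# Optimal Instantaneous Flows Over Time in Output-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When flow is charged for waiting at nodes, repeating one wave is no longer the cheapest way to route it through a network with zero transit times. An optimal solution passes through several phases of constant flow, and it may need exponentially many. If few phases suffice, can they be found quickly?

We show that they can. Every separated continuous linear program with rational data, piecewise linear costs and supplies, piecewise constant capacities, and bounded rates can be solved exactly in time polynomial in the input size and in the least number $K^*$ of phases of an optimal solution. The algorithm is not told $K^*$ and needs no nondegeneracy assumption. The class includes fractional multicommodity flows with holding costs and fluid models of multiclass queueing networks.

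The same bound holds in discrete time with the horizon $T$ written in binary. There, given $K$, we also find a solution with $O(K\log T)$ phases that costs no more than the best one with $K$ phases, in time polynomial in $K$ and the input size. For one commodity with integer data in discrete time, an optimal integral flow is obtained from logarithmically many minimum (convex) cost flow computations, each on $O(K^*\log^2 T)$ copies of the network.

## 1 Introduction

A problem of flow over time can be turned into a static problem by making one copy of the network for each period [9]. The resulting network has exponential size, and in continuous time it gives only an approximation. Exact and efficient algorithms must instead exploit the fact that an optimal flow often changes at only a few moments.

Fleischer and Orlin [7] treat the case in which it need not change at all. With zero transit times, constant data, and costs only on the arcs, they show that some stationary flow is optimal, and they round it to an integral flow of equal cost. They also point out that the algorithms known for more general continuous time problems are not polynomial.

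Stationarity fails as soon as waiting has a price. A source with a positive holding cost and a single arc to the sink should send at full rate until it is empty, and then stop. In a larger network, buffers fill and drain at times that depend on one another, and the difficulty is to locate these times. Once they are known, what remains is an ordinary linear program.

In this paper we locate them, at a cost polynomial in their number and in the input size. The method uses no network structure, so we present it for general linear constraints on flow rates and on stocks.

### 1.1 The Model

Integers $0=T_0<T_1<\dots<T_q=T$ divide the horizon into *epochs* $E_k=[T_{k-1},T_k]$. A solution is described by its cumulative flow $z(t)\in\mathbf R^m$. For each epoch we are given a nonempty polytope $P_k\subset \mathbf R^m$ of allowed rates and a polyhedron $Q_k\subset\mathbf R\times\mathbf R^m$ of allowed states. A polytope $R$ expresses the boundary conditions, such as $z(0)=0$ and the delivery of all supplies by time $T$. Polytopes are bounded.

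A *schedule* is a function $z:[0,T]\to\mathbf R^m$ such that

$$
\begin{aligned}
z(t)-z(s)&\in (t-s)P_k &&\text{for all } s\le t \text{ in } E_k,\\
(t,z(t))&\in Q_k &&\text{for all } t\in E_k,\\
(z(T_0),\dots,z(T_q))&\in R.
\end{aligned}
$$

The first condition says that $z$ is Lipschitz and that its rate $z'(t)$ lies in $P_k$ almost everywhere in $E_k$. Given vectors $c_k$ and $h_k$, we minimize

$$
\operatorname{cost}(z)=\sum_{k=0}^q c_k\cdot z(T_k)+\sum_{k=1}^q\int_{E_k}h_k\cdot z(t)\,dt .
$$

All data are rational, all polyhedra are given by inequalities, and $L$ is the binary length of the input. We put $\Lambda=\max\{1,\lceil\log_2T\rceil\}$.

A *partition* is a finite set $B\subset[0,T]$ containing $T_0,\dots,T_q$. Its *cells* are the closed intervals between consecutive points, and $\|B\|$ is the number of cells. A schedule is *stationary on* $B$ if it is affine on every cell. Its number of *phases* is the least $\|B\|$ for which this holds.

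By convexity, the constraints on such a schedule need only be checked at consecutive points of $B$, and the integrals are given by the trapezoid rule. So finding the cheapest schedule that is stationary on $B$ is a linear program $\mathrm{LP}(B)$ in the variables $z(t)$, $t\in B$.

The *continuous problem* asks for a cheapest schedule. The *discrete problem* asks for a cheapest *discrete schedule*, meaning one that is stationary on $\{0,1,\dots,T\}$. The *waves* of a discrete schedule are the vectors $z(t)-z(t-1)$. Charging $h_k\cdot z(t)$ at the end of each period, instead of integrating it, only changes the vectors $c_k$.

In either problem, $\operatorname{gap}(z)$ is the cost of $z$ minus the optimal value, and $K^*$ is the least number of phases of an optimal schedule. Feasibility is decided by $\mathrm{LP}(\{T_0,\dots,T_q\})$ (see Lemma 2.1), so we assume that a schedule exists.

The main example is the *separated continuous linear program* (SCLP) of Anderson [1, 2]:

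$$
\min\int_0^T c(t)\cdot f(t)\,dt\quad\text{subject to}\quad \int_0^tGf(s)\,ds\le a(t),\quad Hf(t)\le b(t),\quad f(t)\ge0 .
$$

We make the usual assumptions on the data: $a$ is continuous and piecewise linear, $c$ is piecewise linear, $b$ is piecewise constant, and the sets $\{f\ge 0:Hf\le b(t)\}$ are bounded. Scale time so that the breakpoints of the data are integers, put $z(t)=\int_0^tf$, and integrate the objective by parts. This gives an instance of our model.

Pullan [18] proves that every feasible SCLP of this kind has a piecewise constant optimal solution, so $K^*$ is finite. Multicommodity flows with zero transit times, holding costs and finite buffers are SCLPs. So are the fluid relaxations of job shops and multiclass queueing networks.

### 1.2 Our Contribution

Our main result is the following.

**Theorem 1.1** *If $K^*$ is finite, then an optimal schedule for the continuous problem with exactly $K^*$ phases can be computed in time polynomial in $L$ and $K^*$, without knowledge of $K^*$. In particular, this holds for every feasible SCLP that satisfies the assumptions above.*

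To our knowledge, this is the first exact algorithm for SCLP whose running time is polynomial in the size of the input and the output. It shows that any class of these problems whose optimal solutions have polynomially many phases can be solved in polynomial time.

Theorem 1.1 is derived from a result in discrete time. Part (b) of that result is useful even when $K^*$ is huge.

**Theorem 1.2** *For the discrete problem:*

*(a) An optimal schedule with at most $3K^*$ phases can be computed in time polynomial in $L$ and $K^*$, without knowledge of $K^*$.*

*(b) Given $K\ge q$, one can compute in time polynomial in $L$ and $K$ a discrete schedule with at most $128K\Lambda$ phases that costs no more than any discrete schedule with at most $K$ phases.*

The algorithm repeats three steps. It subdivides each phase geometrically toward both ends, solves the linear program on the new partition, and then deletes as many points as it can while keeping half of the improvement. We show that each round reduces the gap by a factor of $11/12$. We also show that the partition kept is within a factor $O(\Lambda)$ of the size of any schedule that is at least as cheap as the one with which the round began.

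Both facts come from one construction, which mixes two schedules while running them on different clocks (Section 2). Mixing an optimal schedule into the current one shows that refinement makes progress. Mixing the current schedule into one with few phases shows that its changes of rate, weighted by their effect on the cost, concentrate near a few moments.

Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.1. Section 5 combines the algorithm with the rounding procedure of [7] to obtain optimal integral flows of a single commodity. Section 6 shows that the dependence on $K^*$ is necessary, and that part (b) becomes NP-hard if no extra phases are allowed. Section 7 treats integer transit times, with a running time that is also polynomial in $T$.

### 1.3 Related Work

Routing with holding costs goes back at least to Moss and Segall [14]. Polynomial algorithms are known for special cases, such as one sink with equal holding costs (Hajek and Ogier [11]) and the corresponding problem with piecewise constant capacities (Ogier [15]). Anderson and Philpott [3] give a simplex method for continuous time networks.

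For general SCLP, Pullan [17] gives an optimality test and an improvement step that patches short pieces of a second solution into the ends of each cell. He later proves convergence for a class of such algorithms [20]. Philpott and Craddock [16] and Luo and Bertsimas [12] both add and remove breakpoints, and the latter treat the breakpoints as variables of a nonconvex quadratic program. We know of no running time bound for these methods that is polynomial in $L$ and $K^*$.

Weiss [24] gives a finite simplex algorithm under nondegeneracy assumptions. Shindin and Weiss [22] extend it and note that the worst case is exponential. In the experiments of Shindin, Masin, Weiss and Zadorojniy [21], the average number of phases is between 1.1 and 1.4 times the number of buffers. Thus $K^*$ is small on those instances.

Fleischer and Sethuraman [8] use a fixed geometric partition to drain a fluid network at cost $(1+\varepsilon)\mathrm{OPT}+\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. When no constraint links different moments, the problem is a parametric linear program, and the method of Eisner and Severance [6] is output-polynomial. That method solves each moment separately, which stock constraints prevent.

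Several ingredients of our proofs come from this literature. Lemma 2.1 is the standard averaging argument, as in [7, Theorem 2.1], and its last assertion has counterparts in [12, 24]. Lemma 2.2 extends Pullan's patching step to arbitrary clocks, and Lemma 4.1 is a form of his optimality test. The pattern of refining, solving and coarsening is familiar from adaptive finite element methods [4], and Lemma 3.2 is akin to displacement convexity in optimal transport [13]. The new steps are the constant rate of convergence (Theorem 3.1) and the coarsening bound (Theorem 3.3).

## 2 Averaging and retiming

This section describes two ways of making new schedules from old ones.

For a schedule $z$ and a partition $A$, let $z^A$ be the function that agrees with $z$ on $A$ and is affine on each cell of $A$. It replaces the flow in each cell by its average. If $z$ has finitely many phases and $t$ is interior to $E_k$, put

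$$
\mu_z(t)=h_k\cdot\big(z'(t+)-z'(t-)\big).
$$

We call $t$ a *bend* of $z$ if $\mu_z(t)\ne0$. We set $\mu_z=0$ at the ends of the epochs.

**Lemma 2.1** *For every schedule $z$ and partition $A$, the function $z^A$ is a schedule. If $z$ has finitely many phases, then*

$$
\operatorname{cost}(z^A)-\operatorname{cost}(z)=\frac12\sum_{\text{cells }[a,b]\text{ of }A}\ \sum_{a<t<b}\mu_z(t)(t-a)(b-t). \tag{1}
$$

*If $z$ is optimal for $\mathrm{LP}(B)$ for some partition $B$, then $\mu_z\ge0$.*

**Proof:** The values of $z$ on $A$ satisfy the constraints of $\mathrm{LP}(A)$, which proves the first claim.

The terms $c_k\cdot z(T_k)$ do not change. On a cell $[a,b]\subseteq E_k$, the function $s\mapsto h_k\cdot z(s)$ is an affine function plus $\sum_{a<t<b}\mu_z(t)(s-t)^+$. The area between $(s-t)^+$ and its chord over $[a,b]$ is $(t-a)(b-t)/2$. This gives (1).

Finally, suppose that $z$ is stationary on $B$ and $\mu_z(t)<0$. Then $z^{B\setminus\{t\}}$ is also stationary on $B$, and by (1) it is cheaper. ∎

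The second operation adds to a schedule $y$ a fraction of its difference from another schedule $z$. The difference is read off at a changed time $\varphi(t)$.

Let $y$ be stationary on $B$, let $B'\supseteq B$ be a partition, and let $0<\theta<1$. A *$\theta$-clock* is a map $\varphi:B'\to[0,T]$ that fixes every point of $B$ and satisfies

$$
0\le\varphi(t)-\varphi(s)\le (t-s)/\theta\qquad\text{for every cell }[s,t]\text{ of }B' .
$$

On a cell $I\subseteq E_k$ of $B$, write $D(t)=h_k\cdot(z(t)-y(t))$. Define the trapezoid sum

$$
S_I=\sum_{\text{cells }[s,t]\subseteq I\text{ of }B'}(t-s)\,\frac{D(\varphi(s))+D(\varphi(t))}{2}.
$$

**Lemma 2.2** *Let $y$ be a schedule stationary on $B$, let $z$ be any schedule, and let $\varphi$ be a $\theta$-clock on $B'$. Let $w$ be affine on the cells of $B'$, with*

$$
w(t)=y(t)+\theta\,\big(z(\varphi(t))-y(\varphi(t))\big)\qquad\text{for } t\in B'.
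$$

*Then $w$ is a schedule, and*

$$
\operatorname{cost}(w)=\operatorname{cost}(y)+\theta\Big(\sum_k c_k\cdot(z(T_k)-y(T_k))+\sum_IS_I\Big). \tag{2}
$$

*Equivalently,*

$$
\operatorname{cost}(w)=(1-\theta)\operatorname{cost}(y)+\theta\operatorname{cost}(z)+\theta\sum_I\Big(S_I-\int_ID\Big). \tag{3}
$$

**Proof:** Define a second clock $\psi$ on $B'$ by $t=\theta\varphi(t)+(1-\theta)\psi(t)$. It fixes $B$, and the upper bound on the increments of $\varphi$ makes it nondecreasing. Hence $\varphi(t)$ and $\psi(t)$ lie in the same cell of $B$ as $t$. Since $y$ is affine on that cell,

$$
(t,w(t))=\theta\,\big(\varphi(t),z(\varphi(t))\big)+(1-\theta)\,\big(\psi(t),y(\psi(t))\big).
$$

For $t\in B'\cap E_k$, this is a convex combination of two points of $Q_k$. For a cell $[s,t]\subseteq E_k$ of $B'$, convexity of $P_k$ gives

$$
w(t)-w(s)\in\theta(\varphi(t)-\varphi(s))P_k+(1-\theta)(\psi(t)-\psi(s))P_k=(t-s)P_k .
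$$

At the ends of the epochs $w=\theta z+(1-\theta)y$, so the boundary conditions hold. Thus $w$ is a schedule.

Equation (2) is the trapezoid rule applied to $w-y$. Equation (3) follows because

$$
\operatorname{cost}(z)-\operatorname{cost}(y)=\sum_kc_k\cdot(z(T_k)-y(T_k))+\sum_I\int_ID .
$$

∎

## 3 Finding the phases in discrete time

In this section, partitions consist of integers and gaps refer to the discrete problem. The one exception is the second half of Lemma 3.2.

### 3.1 Refining a partition

The refinement $B^+$ of a partition $B$ is defined cell by cell. A cell of length at most 2 is cut into unit pieces. For a longer cell $[a,b]$, let $J$ be the largest integer with $3\cdot2^J\le b-a$, and add the points $a+2^j$ and $b-2^j$ for $0\le j\le J$. For example, the cell $[0,100]$ receives the points

$$
1,\ 2,\ 4,\ 8,\ 16,\ 32,\ 68,\ 84,\ 92,\ 96,\ 98,\ 99 .
$$

The middle piece has length at least $2^J$ and less than $4\cdot 2^J$. On each side of it, the pieces have lengths $1,1,2,\dots,2^{J-1}$, counted from the end of the cell. If $J=0$, each side has a single unit piece. The pieces of a cell therefore have three properties:

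1. There are at most $2\Lambda$ of them, and the first and last have length 1.
2. The neighbors within the cell of a piece of length $\lambda$ have total length at most $9\lambda-1$.
3. Every point of a piece of length $\lambda\ge2$ is at distance at least $\lambda/4$ from $B$.

**Theorem 3.1** *If $y$ is a schedule stationary on $B$, then an optimal solution of $\mathrm{LP}(B^+)$ has gap at most $\frac56\operatorname{gap}(y)$.*

**Proof:** Let $z$ be an optimal discrete schedule. We construct a $\frac16$-clock on $B^+$ with $S_I\le\int_ID$ for every cell $I=[a,b]$ of $B$. The theorem then follows from (3).

Let $\rho(s)$ be the integer nearest to $s$, with ties rounded up. Since $D$ is affine between consecutive integers,

$$
\int_ID(\rho(s))\,ds=\tfrac12D(a)+D(a+1)+\dots+D(b-1)+\tfrac12D(b)=\int_ID .
$$

Let $a=g_0<\dots<g_r=b$ be the points of $B^+$ in $I$. The midpoints of the pieces cut $I$ into intervals $W_0,\dots,W_r$ with $g_i\in W_i$. For any clock,

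$$
S_I=\sum_i|W_i|\,D(\varphi(g_i)).
$$

Choose $s_i$ in the interior of $W_i$ so that $D(\rho(s_i))$ is at most the average of $D\circ\rho$ over $W_i$. Put $\varphi(g_i)=\rho(s_i)$. Then $S_I\le\int_ID$.

It remains to check that $\varphi$ is a clock. It is nondecreasing. By property 1, $W_0=[a,a+\frac12]$ and $W_r=[b-\frac12,b]$, so $\varphi$ fixes $a$ and $b$. If the piece $[g_{i-1},g_i]$ has length $\lambda$, then property 2 gives

$$
\varphi(g_i)-\varphi(g_{i-1})\le|W_{i-1}|+|W_i|+1\le\lambda+\frac{9\lambda-1}2+1\le6\lambda .
$$

∎

### 3.2 Coarsening a partition

Refinement alone can multiply the number of cells by $2\Lambda$ in every round. To undo this growth, we show that the bends of a cheap schedule concentrate near the breakpoints of any other cheap schedule.

**Lemma 3.2** *Let $y$ and $z$ be discrete schedules, let $y$ be stationary on $B$, and let $d(t)$ be the distance from $t$ to $B$. Then*

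$$
\sum_t\mu_z(t)\left\lfloor d(t)^2/4\right\rfloor\le\operatorname{gap}(y)+\operatorname{gap}(z). \tag{4}
$$

*In the continuous problem, if $y$ is stationary on an arbitrary partition $B$ and $z$ has finitely many phases, then*

$$
\sum_t\mu_z(t)\,d(t)^2/4\le\operatorname{gap}(y)+\operatorname{gap}(z). \tag{5}
$$

**Proof:** We apply Lemma 2.2 with $\theta=\frac12$. On a cell $I=[a,b]$ of $B$ with midpoint $o$, let $\varphi(s)$ be the median of $2s-a$, $o$ and $2s-b$. This clock runs at double speed until it reads $o$, waits, and then runs at double speed to $b$.

In the discrete case, take $B'=\{0,\dots,T\}$, so that $w$ is a discrete schedule. In the continuous case, take $B'$ fine enough that $D\circ\varphi$ is affine on its cells, so that $S_I=\int_ID\circ\varphi$. In both cases $\int_ID-S_I$ depends linearly on $D$.

Since $y$ is affine on $I$, we can write $D$ on $I$ as an affine function plus

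$$
\sum_{a<t\le o}\mu_z(t)(t-s)^++\sum_{o<t<b}\mu_z(t)(s-t)^+ .
$$

The affine part contributes nothing to $\int_ID-S_I$, because $\varphi(a+b-s)=a+b-\varphi(s)$.

Consider the function $(t-s)^+$ with $t\le o$, and put $d=t-a=d(t)$. Its integral over $I$ is $d^2/2$. After retiming it becomes

$$
(t-\varphi(s))^+=(d-2(s-a))^+ .
$$

In the continuous case the integral of this function is $d^2/4$, so its contribution is $d^2/4$. In the discrete case its trapezoid sum is $d/2+\sum_{i\ge1}(d-2i)^+$. This equals $d^2/4$ for even $d$ and $(d^2+1)/4$ for odd $d$, so the contribution is $\lfloor d^2/4\rfloor$. The terms with $t>o$ are symmetric.

Let $\Sigma$ be the left side of (4) or (5). Equation (3) now gives

$$
0\le\operatorname{gap}(w)=\tfrac12\big(\operatorname{gap}(y)+\operatorname{gap}(z)-\Sigma\big).
$$

∎

**Theorem 3.3** *Let $z$ be optimal for $\mathrm{LP}(A)$, and let $y$ be a discrete schedule with at most $K$ phases. Then there is a partition $A'\subseteq A$ with $\|A'\|\le128K\Lambda$ and*

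$$
\operatorname{cost}(z^{A'})\le\operatorname{cost}(z)+\tfrac1{24}\big(\operatorname{gap}(y)+\operatorname{gap}(z)\big).
$$

**Proof:** Let $y$ be stationary on $B$ with $\|B\|\le K$, and let $d(t)$ be the distance from $t$ to $B$. Form $B'$ by cutting each cell of $B^+$, of length $\lambda$ say, into at most 32 parts of integer length at most $\lceil\lambda/32\rceil$. Then $\|B'\|\le64K\Lambda$.

Let $A'$ contain, for each $s\in B'$, the largest point of $A$ that is at most $s$ and the smallest point of $A$ that is at least $s$. Then $A'$ is a partition with $\|A'\|\le128K\Lambda$.

Let $t$ be a bend of $z$ in the interior of a cell $[a,b]$ of $A'$. Then $t\in A\setminus A'$, so $t\notin B'$. Hence $t$ is interior to a cell $[a',b']$ of $B'$. The first and last points of $A$ in $[a',b']$ belong to $A'$ and lie on opposite sides of $t$. Therefore $[a,b]\subseteq[a',b']$.

Let $\lambda$ be the length of the cell of $B^+$ that contains $[a',b']$. Since $t$ is an integer, $b'-a'\ge2$, and so $\lambda>32$. By property 3,

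$$
d(t)\ge\lambda/4>8\qquad\text{and}\qquad b-a\le\lambda/16\le d(t)/4 .
$$

Using $\lfloor d^2/4\rfloor\ge d^2/5$ for integers $d\ge2$, we obtain

$$
\frac12(t-a)(b-t)\le\frac{(b-a)^2}8\le\frac{d(t)^2}{128}\le\frac1{24}\left\lfloor\frac{d(t)^2}4\right\rfloor .
$$

By Lemma 2.1, $\mu_z\ge0$. Multiply by $\mu_z(t)$, sum over $t$, and apply (1) and (4). ∎

### 3.3 The algorithm

The partition in Theorem 3.3 is built from a schedule that we do not know. This causes no difficulty, since the best subset of $A$ of any given size can be computed directly.

Start with $B_0=\{T_0,\dots,T_q\}$ and a basic optimal solution $y_0$ of $\mathrm{LP}(B_0)$. For $i=0,1,2,\dots$, do the following.

1. Find a basic optimal solution $z_i$ of $\mathrm{LP}(B_i^+)$. Put $\Delta_i=\operatorname{cost}(y_i)-\operatorname{cost}(z_i)$.
2. If $\Delta_i=0$, return $y_i$.
3. Find a partition $B_{i+1}\subseteq B_i^+$ with the fewest cells such that $y_{i+1}=z_i^{B_{i+1}}$ costs at most $\operatorname{cost}(z_i)+\Delta_i/2$.

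Step 3 is a shortest path computation. Take the points of $B_i^+$ as nodes. For $a<b$ in a common epoch, add an arc $(a,b)$ whose length is the term of (1) for the cell $[a,b]$. Partitions correspond to paths from $0$ to $T$. The shortest path with each possible number of arcs is found in $O(\|B_i^+\|^3)$ arithmetic operations.

**Theorem 3.4** *In every round, $\frac16\operatorname{gap}(y_i)\le\Delta_i\le\operatorname{gap}(y_i)$. If the algorithm does not stop in round $i$, then:*

*(a) $\operatorname{gap}(y_{i+1})\le\frac{11}{12}\operatorname{gap}(y_i)$.*

*(b) If some discrete schedule with at most $K$ phases costs no more than $y_i$, then $\|B_{i+1}\|\le128K\Lambda$.*

**Proof:** The lower bound on $\Delta_i$ is Theorem 3.1, and the upper bound holds because $\operatorname{gap}(z_i)\ge0$. Step 3 ensures that $\operatorname{gap}(y_{i+1})\le\operatorname{gap}(y_i)-\Delta_i/2$, which gives (a).

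For (b), let $y$ be the schedule in question. Both $y$ and $z_i$ have gap at most $\operatorname{gap}(y_i)\le6\Delta_i$. By Theorem 3.3, averaging $z_i$ on some partition contained in $B_i^+$, with at most $128K\Lambda$ cells, raises its cost by at most $12\Delta_i/24$. This partition is a candidate in Step 3. ∎

Theorem 3.4 does not depend on how the sets $P_k$ are described. We use this in Section 5.

**Proof of Theorem 1.2:** For part (b), add a second stopping rule: return $y_i$ if $\|B_{i+1}\|>128K\Lambda$. If this rule applies, then by Theorem 3.4(b) every discrete schedule with at most $K$ phases costs more than $y_i$. If the algorithm stops because $\Delta_i=0$, then $y_i$ is optimal. In both cases $y_i$ has at most $128K\Lambda$ phases.

Every linear program that is solved uses at most $256K\Lambda^2$ cells, whose endpoints are integers in $[0,T]$. So its basic solutions have binary length bounded by a polynomial in $L$ and $K$ that does not depend on $i$. The same is true of $\Delta_i$, since $y_i$ is either $y_0$ or is determined by some of the values of $z_{i-1}$. Hence either $\Delta_i=0$ or $\Delta_i\ge2^{-\mathrm{poly}(L,K)}$.

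On the other hand, $\Delta_i\le(11/12)^i\operatorname{gap}(y_0)$. Since $R$ and the $P_k$ are bounded, $\operatorname{gap}(y_0)\le2^{\mathrm{poly}(L)}$. The algorithm therefore stops after polynomially many rounds, each of which takes polynomial time.

For part (a), omit the second rule. By Theorem 3.4(b), that rule would never apply with $K=K^*$. So the algorithm returns an optimal schedule $z$ in time polynomial in $L$ and $K^*$.

Let $A$ consist of the bends of $z$ and the ends of the epochs. By (1), $z^A$ is optimal. Now apply (4), taking for $y$ an optimal schedule that is stationary on a partition $B$ with $K^*$ cells. Since $\mu_z\ge0$ and both gaps vanish, every bend of $z$ is within distance 1 of $B$. Hence $\|A\|\le3K^*$. ∎

## 4 Continuous time

In continuous time, we first find the breakpoints approximately on a very fine grid and then round them to nearby fractions. Since $K^*$ is unknown, so is the precision required. We therefore begin with a way to recognize an optimal schedule.

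### 4.1 Testing optimality

**Lemma 4.1** *Given a rational schedule $y$ that is stationary on a rational partition $B$, one can decide in polynomial time whether $y$ is optimal for the continuous problem.*

**Proof:** Consider the schedules $z$ that are stationary on $B$ together with one extra point $s_I$ in each cell $I$. Take as variables the times $s_I\in I$, the vectors $z(s_I)$, and the vectors $z(t)$ for $t\in B$.

All constraints are linear in these variables. Indeed, for $\ell\ge0$ the condition $v\in\ell P_k$ is obtained by multiplying the right sides of the inequalities of $P_k$ by $\ell$. This is also correct for $\ell=0$, since $P_k$ is bounded and nonempty.

Let $\beta$ be the minimum of

$$
\sum_kc_k\cdot(z(T_k)-y(T_k))+\sum_I|I|\,D(s_I). \tag{6}
$$

This objective is linear, because $y(s_I)$ is an affine function of $s_I$. Taking $z=y$ shows that $\beta\le0$. We claim that $y$ is optimal if and only if $\beta=0$.

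Let $z$ be any schedule. Choose $s_I$ with $|I|D(s_I)=\int_ID$. The values of $z$ form a feasible point of the linear program, and (6) equals $\operatorname{cost}(z)-\operatorname{cost}(y)$ at this point. So if $\beta=0$, then $y$ is optimal.

Suppose instead that $\beta<0$, and let $z$ and $(s_I)$ attain it. In each cell $I=[a,b]$, add the points $a+\theta(s_I-a)$ and $b-\theta(b-s_I)$, and let $\varphi$ map both to $s_I$. This defines a $\theta$-clock with $S_I=|I|D(s_I)+O(\theta)$. By (2),

$$
\operatorname{cost}(w)=\operatorname{cost}(y)+\theta\,(\beta+O(\theta)),
$$

which is less than $\operatorname{cost}(y)$ for small $\theta$. ∎

### 4.2 Recovering the breakpoints

The discrete algorithm depends only logarithmically on the number of periods. We can therefore afford an exponentially fine grid.

**Theorem 4.2** *Given $K\ge q$ and $0<\varepsilon<1$, one can compute in time polynomial in $L$, $K$ and $\log(1/\varepsilon)$ a schedule $y$ such that $\operatorname{cost}(y)\le\operatorname{cost}(z)+\varepsilon$ for every schedule $z$ with at most $K$ phases.*

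**Proof:** Compute $M\le2^{\mathrm{poly}(L)}$ such that $|h_k\cdot f|\le M$ for all $k$ and all $f\in P_k$. Let $N$ be the least power of two with $N\ge1$ and $KM/(4N^2)\le\varepsilon$. After time is scaled by $N$, the schedules that are stationary on the multiples of $1/N$ form a discrete problem of size polynomial in $L$ and $\log N$. Let $y$ be the result of applying Theorem 1.2(b) to this problem with $2K$ in place of $K$.

Let $z$ be stationary on $B$ with $\|B\|\le K$. Round each point of $B$ both up and down to a multiple of $1/N$. This gives a partition $A$ with $\|A\|\le2K$.

Each of the at most $K$ bends of $z$ lies in $A$ or in a cell of $A$ of length $1/N$. Also $|\mu_z|\le2M$. By (1),

$$
\operatorname{cost}(y)\le\operatorname{cost}(z^A)\le\operatorname{cost}(z)+K\cdot\frac{2M}{8N^2}\le\operatorname{cost}(z)+\varepsilon .
$$

∎

The exact algorithm carries out the following steps for $p=q,q+1,\dots$.

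1. Apply Theorem 4.2 with $K=p$ and $\varepsilon=2^{-5p-5}$. Let $B$ be the partition of the resulting schedule $y$.
2. Replace each point of $B$ by a nearest fraction with denominator at most $2^p$. This takes polynomial time by continued fractions [10, Section 5.1]. Integers do not move, so the result is a partition $A$.
3. Solve $\mathrm{LP}(A)$ and test the solution by Lemma 4.1. If it is optimal, stop.

To bound the number of rounds, we use a theorem of Vavasis [23]: a rational quadratic function on a nonempty rational polytope has a global minimizer whose binary length is polynomial in that of the data.

**Proof of Theorem 1.1:** Fix an optimal schedule with $K^*$ phases, and consider all schedules that are stationary on a partition with the same number of cells in each epoch. Allow cells of length zero. As in [12], take the breakpoints and the values at the breakpoints as variables. The constraints are linear, as in Lemma 4.1, and they define a polytope. The cost is quadratic.

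By the theorem of Vavasis, there is an optimal schedule $z^*$ with $K^*$ phases whose description has length polynomial in $L$ and $K^*$. By Lemma 2.1, $\mu_{z^*}\ge0$. So there is an integer $p\ge K^*$, bounded by a polynomial in $L$ and $K^*$, such that every bend $t$ of $z^*$ has denominator at most $2^p$ and satisfies $\mu_{z^*}(t)\ge2^{-p}$.

Suppose that the algorithm reaches this value of $p$. Then $\operatorname{gap}(y)\le2^{-5p-5}$. Apply (5) to $y$ and $z^*$. For every bend $t$ of $z^*$, the distance $d(t)$ from $t$ to $B$ satisfies

$$
d(t)^2\le4\cdot2^p\cdot2^{-5p-5}<2^{-4p-2}.
$$

Distinct fractions with denominators at most $2^p$ differ by at least $2^{-2p}$. Hence $t$ is the unique nearest such fraction to some point of $B$, and so $t\in A$.

Thus $A$ contains every bend of $z^*$. By (1), $(z^*)^A$ is optimal. The solution of $\mathrm{LP}(A)$ is therefore optimal, and the algorithm stops. Each round takes time polynomial in $L$ and $p$, which proves the time bound.

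Finally, let $z$ be the optimal schedule with which the algorithm stops. Apply (5) with $z^*$ in the role of $y$. It shows that every bend of $z$ is a breakpoint of $z^*$. Averaging $z$ on the partition formed by its bends and the ends of the epochs gives an optimal schedule with at most, and hence exactly, $K^*$ phases. ∎

## 5 Integral flows

We now return to the single commodity, discrete time setting of [7], and add holding costs and epochs to it.

The network has $m$ arcs and zero transit times. In each epoch, arc $e$ has an integer capacity $u_e\le U$ and a convex cost function $\kappa_e$ that is linear between integers and integer valued at integers. In each epoch, every node has an integer external supply per period and an integer holding cost, which is charged on its stock at the end of each period. The stock of a node must stay between zero and a buffer capacity, which is an integer or infinite. The initial and final stocks are prescribed integers. Let $C$ bound the absolute values of the holding costs and of the functions $\kappa_e$, and assume that $U,C\ge1$.

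This is an instance of the discrete problem. It has one coordinate for each arc, and one more that accumulates the arc costs. The rate of this last coordinate is restricted to lie between $\sum_e\kappa_e(f_e)$ and $mC$.

Here $K^*$ refers to fractional solutions. It is at most the number of runs of identical waves in any optimal integral solution, with runs cut at the ends of the epochs.

We use the following result of Fleischer and Orlin [7, Section 3]. Let $f$ be a stationary flow over $\ell$ periods that has minimum cost for its node balances, and let $\ell f$ be integral. Then one can find in polynomial time a description of $\ell$ integral waves that obey the capacities and have the same total arc cost and total node balances as $f$. In each wave, the net inflow of a node is its stationary value rounded up or down. Each arc takes at most two values, which are consecutive integers, and it takes the larger one during a single circular interval of the $\ell$ periods.

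**Theorem 5.1** *An optimal solution of this problem that is integral in every period can be found with $O(\log(2mUCT))$ minimum (convex) cost flow computations, each on $O(K^*\Lambda^2)$ copies of the network, and other work polynomial in $K^*$ and the input size. The solution divides the horizon into at most $3K^*$ intervals. In each of them, every arc takes at most two consecutive values, the larger during one circular interval.*

**Proof:** The program $\mathrm{LP}(B)$ is a minimum convex cost flow problem. A cell of length $\ell$ gets one copy of the network, with capacities and external supplies multiplied by $\ell$, and with cost $\ell\,\kappa_e(F/\ell)$ for a flow $F$ on arc $e$. Storage arcs join consecutive copies of each node and have its buffer capacity. A stock that moves linearly from $x$ to $x'$ during the cell is charged for $\frac{\ell-1}2x+\frac{\ell+1}2x'$ units. So the storage arcs have linear, half-integral costs.

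Run the algorithm of Section 3.3 using integral optimal solutions of these flow problems. Then each $y_i$ is integral at the points of $B_i$, and each $\Delta_i$ is a multiple of $\frac12$. Also $\operatorname{gap}(y_0)\le4mUCT^2$. By Theorem 3.4, the algorithm reaches an optimal schedule after $O(\log(2mUCT))$ rounds, and $\|B_i^+\|\le256K^*\Lambda^2$ throughout. As in the proof of Theorem 1.2(a), we reduce the result to at most $3K^*$ cells. The cumulative flows and stocks at their ends are integers.

In each cell, the stationary flow has minimum cost for its node balances, since a cheaper one could be substituted without changing any stock. Apply the rounding procedure to it. The change in a stock during a wave is then its stationary change rounded up or down, and these two values never have strictly opposite signs. So each stock moves monotonically between its values at the ends of the cell, in whatever order the waves are sent. In particular, every cyclic shift of the waves in a cell is feasible.

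It remains to check that the holding cost has not increased. Shift the waves in each cell by a uniformly random amount. The arc costs are unchanged, and the expected stock at each time is that of the fractional optimum. Thus the expected cost equals the optimal value. Since no outcome can cost less, every outcome is optimal, including the one with no shifts. ∎

## 6 The number of phases

An algorithm that lists the phases of an optimal schedule needs time at least $K^*$, and $K^*$ can be exponential. This follows from known examples for successive shortest paths [25]. Disser and Skutella [5] give a network with $O(r)$ arcs in which the successive shortest paths each carry one unit and have costs $0,1,\dots,2^r-1$. Let $T=2^r$, impose no stock constraints, and pay a reward of $t$ for each unit sent at time $t$. The optimal flow has value $j+1$ almost everywhere in $(j,j+1)$, so $K^*\ge2^r$.

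It is also natural to ask whether Theorem 1.2(b) could return the best schedule with $K$ phases. This is impossible unless P = NP.

**Theorem 6.1** *In both discrete and continuous time, it is NP-hard to find a cheapest schedule among those with at most $K$ phases, even when $K\le2q$.*

**Proof:** We reduce from the problem of deciding whether a graph on vertices $1,\dots,r$ has an independent set of size $j$, where $j\le r$. The coordinates are $\xi_1,\dots,\xi_r$ and $v$, and all start at zero.

In the first epoch $[0,1]$, the rate of $v$ is zero. The rates of the $\xi_i$ lie in $[0,1]$ and sum to at most 1 over the two ends of each edge. Afterward the $\xi_i$ stay constant.

For $i=1,\dots,r$ there is an epoch $[2i-1,2i+1]$, in which

$$
|v'|\le1,\qquad 0\le v\le\xi_i,\qquad v\le1-|t-2i| .
$$

The cost is $-\int v$, and $K=r+1+j$.

The epoch of vertex $i$ contributes 0 if it is a single cell. In any case it contributes at least $-1$, and equality requires $\xi_i=1$. If $\xi_i=1$, equality is attained with one breakpoint at time $2i$. A partition with at most $K$ cells splits at most $j$ epochs. So cost $-j$ is attainable if and only if $j$ of the $\xi_i$ can equal 1, that is, if and only if there is an independent set of size $j$. ∎

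We do not know whether the factor $O(\Lambda)$ in Theorem 1.2(b) can be replaced by a constant.

## 7 Transit times

The boundary conditions in our model may link the end of the horizon to its beginning. This lets us handle transit times by folding the horizon, a device used by Pullan [19].

Consider a continuous time network with one or several commodities and nonnegative integer transit times $\tau_e$. Suppose that the arc capacities are finite, that the arc and holding costs are linear, and that the capacities, supply rates and costs change only at integer times.

Let $F_e(s)$ be the amount of a commodity that has entered arc $e$ by time $s$, with $F_e(s)=0$ for $s\le0$. For $0\le j<T$ and $0\le t\le1$, put $z_{e,j}(t)=F_e(j+t)$. Every stock at time $j+t$ is an affine function of $t$ and of the values $z_{e,j}(t)$ and $z_{e,j-\tau_e}(t)$, where terms with a negative index are zero. The capacities constrain the rates of the $z_{e,j}$. The conditions

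$$
z_{e,0}(0)=0\qquad\text{and}\qquad z_{e,j}(0)=z_{e,j-1}(1)
$$

become part of $R$.

This is an instance of the continuous problem with one epoch and with size polynomial in $L$ and $T$. A flow whose rates are constant on each of $K$ intervals folds to a schedule with at most $K$ phases. So if the network has an optimal flow with $K$ such intervals, Theorem 1.1 computes an exact optimal flow in time polynomial in $L$, $T$ and $K$. This last bound is polynomial in $T$, and not in $\log T$.
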